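# More Samples Can Erase the Graph: Sharp Thresholds for Compressive Recovery of Sparse Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a Gaussian model on $d$ variables can be learned from a sketch made of $m$ random rank-one projections of the empirical covariance matrix. For graphs with $O(d)$ edges, $m$ of order $d\log d$ is known to suffice when the number $n$ of samples is very large. We ask for which values of $n$ the sketch determines the graph, and find that these values do not form an interval. Let the graph be a perfect matching with correlation $\rho$, and let $d\log d\ll m\ll d^{3/2}\sqrt{\log d}$. Almost all edges can be recovered from $n\gg\log d$ up to $n=2(1+\rho^2)m/d$. From there up to $n=d^2\log d/(\rho^2m)$, no decoder recovers a positive fraction of the edges. Beyond this value, almost all edges can be recovered again. Both thresholds are sharp, and the gap between them closes only when $m$ is of order $d^{3/2}\sqrt{\log d}$. We also show that a deterministic rank-one sketch of size $O(d\log d)$ has no such gap. It identifies bounded-degree graphs at every sample size $n\gtrsim\log d$, without any assumption on the condition number.

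## 1. Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent samples of $\mathcal N(0,\Sigma)$. The nonzero off-diagonal entries of the precision matrix $\Theta=\Sigma^{-1}$ define the graph of conditional dependencies between the variables. If this graph has bounded degree and its edges are not too weak, it can be found from $\widehat\Sigma=\frac1n\sum_i x_ix_i^\top$ once $n$ is of order $\log d$ [2]. However, $\widehat\Sigma$ has $d^2$ entries.

Following the compressive learning approach [3], Vayer, Lasalle, Gribonval and Gonçalves [1] proposed to store only the sketch

$$
s=\frac1n\sum_{i=1}^n\Phi(x_i)=\frac1m\big(a_j^\top\widehat\Sigma a_j\big)_{j\le m},\qquad \Phi(x)=\frac1m\big((a_j^\top x)^2\big)_{j\le m},\tag{1.1}
$$

where the $a_j$ are independent Gaussian or spherical vectors. They proved a restricted isometry property for well-conditioned models with $k$ edges when $m\gtrsim(d+2k)\log d$. It yields a decoder whose error decays like $n^{-1/2}$ in fixed dimension.

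### 1.1 Sample size in compressive learning of graphical models

This guarantee concerns large $n$. Sparse graphical models, however, are mostly used when $n$ is smaller than $d$. This leads to the following question.

> **Objective.** For a given sketch size $m$, at which sample sizes $n$ does the sketch (1.1) determine the graph?

With raw data, such a question is answered by one threshold, because a decoder can ignore extra samples. A decoder that receives only an average cannot ignore any of them. We show that this difference matters: adding samples from the same distribution can remove the graph from the sketch.

### 1.2 Contributions

1. For perfect matchings, we locate two sharp thresholds $n_1\ll n_2$. The best achievable fraction of correct edges falls from $1$ to $0$ at $n_1$ and returns to $1$ at $n_2$. The impossibility holds for all decoders, whatever their running time.
2. We deduce that the random sketch succeeds at all sample sizes $n\gg\log d$ only when $m$ is of order at least $d^{3/2}\sqrt{\log d}$, and that this order suffices. Up to constants, the same picture holds for well-conditioned models of bounded degree.
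3. We give a deterministic rank-one sketch of size $O(d\log d)$ that succeeds at all sample sizes $n\gtrsim\log d$, for models of bounded degree and arbitrary condition number.

### 1.3 Organization

Section 2 states the thresholds (Theorem 1) and compares them with earlier work. Section 3 presents the deterministic sketch (Theorem 2). Section 4 gives the entropy bounds and spectral estimates behind Theorem 1. The remaining proofs are in Appendix A.

### 1.4 Notations and definitions

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$, and $A=(a_j)_{j\le m}$. Differential entropy and Kullback–Leibler divergence are denoted by $h$ and ${\rm KL}$. A GOE matrix is $W=(G+G^\top)/\sqrt{2d}$, where $G$ is a $d\times d$ standard Gaussian matrix.

Limits are taken as $d\to\infty$, with $m$ and $n$ depending on $d$. We write $f\ll g$ for $f=o(g)$, and "w.h.p." for "with probability tending to one". Unless they are called absolute, the constants $c,C$ may depend on fixed parameters such as $\rho$ and $\varepsilon$.

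## 2. Recovery thresholds

The length of a Gaussian vector is independent of its direction, so a decoder can remove it or simulate it. Both designs of [1] are therefore equivalent to observing $A$ and

$$
y_j=\|Xa_j\|_2^2=n\,a_j^\top\widehat\Sigma a_j,\qquad a_j\overset{\rm i.i.d.}{\sim}\mathcal N(0,I_d).\tag{2.1}
$$

Fix $\rho\in(0,1)$ and let $d$ be even. We identify a perfect matching with its adjacency matrix $M$, so that $M^2=I$ and $\operatorname{tr}M=0$. We set

$$
\Sigma_M=I+\rho M,\qquad \Sigma_M^{-1}=\frac{I-\rho M}{1-\rho^2}.
$$

These models have $d/2$ edges and bounded spectra, so they belong to the model set of [1].

The fraction of edges shared by two matchings is ${\rm ov}(M,M')=\operatorname{tr}(MM')/d$. It equals the $F_1$ score used in the experiments of [1]. We study

$$
{\rm Ov}(m,n)=\sup_{\widehat M}\ \mathbb E\,{\rm ov}\big(\widehat M(A,y),M\big),
$$

where $M$ is uniform, the samples follow $\mathcal N(0,\Sigma_M)$, and $\widehat M$ ranges over all decoders that return a perfect matching. This quantity is nondecreasing in $m$.

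### 2.1 Two sources of information

The following heuristic explains why two thresholds appear.

When $n$ is small, $\widehat\Sigma$ has rank $n$ and about $nd$ degrees of freedom. If $m\gtrsim nd$, the sketch carries information about the samples themselves, and these reveal the graph.

When $n$ is larger, the fluctuations $\widehat\Sigma-\Sigma$ only act as noise. Their squared Frobenius norm is about $d^2/n$, and it is spread over $m$ measurements. Each entry of $\Sigma$ is then seen with variance of order $d^2/(mn)$. Finding the partner of a vertex requires this variance to be below a constant times $\rho^2/\log d$.

### 2.2 Main theoretical result

Define

$$
n_1=2(1+\rho^2)\frac md,\qquad n_2=\frac{d^2\log d}{\rho^2m},\qquad m_\star=d^{3/2}\sqrt{\log d}.
$$

Note that $n_1\ll n_2$ exactly when $m\ll m_\star$.

**Theorem 1.** *Fix $\rho,\varepsilon\in(0,1)$ and suppose that $d\log d\ll m=O(m_\star)$.*

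1. *If $\log d\ll n\le(1-\varepsilon)n_1$, then ${\rm Ov}(m,n)\to1$.*
2. *If $m\ll m_\star$ and $(1+\varepsilon)n_1\le n\le(1-\varepsilon)n_2$, then ${\rm Ov}(m,n)\to0$.*
3. *If $n\ge(1+\varepsilon)n_2$, then ${\rm Ov}(m,n)\to1$.*

Parts 1 and 2 are derived in Section 4, and part 3 in Appendix A.8.

For example, take $m=d^{1.1}$, which is well above the size required in [1]. The graph can be recovered from $d^{0.1}$ samples. It is lost for every $n$ between $5d^{0.1}$ and $d^{0.9}$, and it can be recovered again from $d$ samples.

**Corollary 1.** *If $m\ll m_\star$, then ${\rm Ov}(m,n)\to0$ for $n=\lceil\sqrt{d\log d}\,\rceil$. If $m\ge m_\star/\rho$, then ${\rm Ov}(m,n)\to1$ for every sequence $n\gg\log d$.*

*Proof.* By monotonicity in $m$, we may assume $m\gg d\log d$ in the first claim. Then $n_1\ll n\ll n_2$. In the second claim we may assume $m=\lceil m_\star/\rho\rceil$. Then $n_1\ge2n_2$, so parts 1 and 3 with $\varepsilon=1/4$ cover all sample sizes. ∎

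Part 2 applies to every model set that contains the matchings. The positive statements also extend, at the price of constants. Let $\mathfrak G_{\Delta,\rho}$ be the set of positive definite $\Theta$ whose graph has maximum degree at most $\Delta\ge1$ and which satisfy $|\Theta_{uv}|\ge\rho\sqrt{\Theta_{uu}\Theta_{vv}}$ on every edge.

**Proposition 1.** *Fix $\Delta$, $\rho$ and $0<a\le b$. There is a constant $C$ with the following property. Suppose that $Cd\log d\le m\le d^2$, and that*

$$
C\log d\le n\le \frac{m}{Cd}\qquad\text{or}\qquad n\ge \frac{Cd^2\log d}{m}.
$$

*Then, for each $\Theta\in\mathfrak G_{\Delta,\rho}$ with spectrum in $[a,b]$, a polynomial-time decoder recovers the graph exactly from (2.1), w.h.p.*

The proof, in Appendix A.9, combines standard tools.

### 2.3 Connection to prior works

Theorem 1 is consistent with [1], whose error bound becomes informative only for large $n$. Covariance matrices of low rank can be recovered from rank-one projections [4, 5], and sparse ones from related sketches [4, 6]. The low-rank results give $\widehat\Sigma$ exactly when $n\le cm/d$. Part 1 continues to more than twice the value $n\approx m/d$ at which $\widehat\Sigma$ has as many degrees of freedom as the sketch. We know of no earlier lower bound of the kind in part 2.

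The order of $n_2$ reflects noise folding [7]. A similar loss of effective sample size occurs when each sample is projected independently [8]. The jump at $n_2$ is analogous to the all-or-nothing transition in sparse regression [9], where the noise is Gaussian by assumption. Here the noise is a sum of $n\ll m$ vectors in $\mathbb R^m$, and its law depends on the graph. The main work is to determine when this dependence stops being useful.

The threshold $n_1$ is closest to weak recovery in phase retrieval. Mondelli and Montanari [10] located that threshold at $m=d/2$ for one real vector. They matched a second moment bound with a spectral method, building on [11], and we follow the same plan. Models with a fixed number of hidden directions are studied in [12], and spectral methods adapted to a known prior covariance in [13]. In our setting the number of hidden vectors grows with $d$, and their covariance is the unknown.

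Finally, more data can increase the risk of a particular estimator, as in [14]. In Theorem 1 the loss affects the optimal decoder.

### 2.4 Practical limitations of Theorem 1

- The decoder of part 1 searches over all matchings. Proposition 1 is efficient but loses a constant factor in $n$.
- The theorem is asymptotic and concerns independent projections. It does not cover the structured Hadamard projections used in the experiments of [1].
- An encoder could avoid the gap by discarding samples. Its output would then no longer be an average over the dataset, which is the property that makes sketches easy to merge and update.

## 3. Towards recovery at every sample size

The gap can be removed while keeping the form (1.1). Fix $r\le d$. As projection vectors, take the basis vectors $e_v$ for $v\le d$, and the sums $e_u+e_v$ for $u\le r$ and $u<v\le d$. There are at most $(r+1)d$ of them, and the resulting *column sketch* determines the first $r$ columns of $\widehat\Sigma$.

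For a vertex $i$, let $J=\{1,\dots,r\}\setminus\{i\}$ and form the Nyström approximation [15]

$$
N^{(i)}=n\,\widehat\Sigma_{\cdot J}\,\widehat\Sigma_{JJ}^{-1}\,\widehat\Sigma_{J\cdot}.
$$

For each set $S\not\ni i$ with $|S|\le\Delta$, define

$$
R_i(S)=\min_{\operatorname{supp}w\subseteq S}(e_i-w)^\top N^{(i)}(e_i-w).
$$

The decoder estimates the neighborhood of $i$ by the intersection of all sets $S$ for which $R_i(S)\le(1+\rho^2/64)\min_{S'}R_i(S')$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $C\rho^{-2}\Delta\log d\le r\le d$. For every $\Theta\in\mathfrak G_{\Delta,\rho}$ and every $n\ge4r$, this decoder recovers the graph exactly with probability at least $1-1/d$. It uses $d^{\Delta+O(1)}$ arithmetic operations.*

*Intuition of the proof.* The columns of $X$ indexed by $J$ span a subspace of $\mathbb R^n$. This subspace is independent of the error made in regressing variable $i$ on the others. Projecting on it gives an exact Gaussian regression with $|J|$ observations, and $N^{(i)}$ is the Gram matrix of that regression. The full proof is in Appendix A.10.

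The sample size $\rho^{-2}\Delta\log d$ is the one that Misra, Vuffray and Lokhov [2] obtain from uncompressed data. The conditional variance argument that avoids condition numbers comes from [2, 16].

**Remark 1.** The first $r$ columns of the true covariance do not identify the graph in general; see [17] on partially observed covariances. Theorem 2 holds even when the first $r$ variables are independent of the others. The information about those other variables then comes from sampling fluctuations, so the sketch must be stored with a precision finer than their scale $n^{-1/2}$. Concatenating the column sketch with (1.1) keeps the guarantees of [1] as well.

## 4. Entropy bounds and spectral estimates for Theorem 1

Let $X_\pm=X(I\pm M)/2$ be the components of the data in the two eigenspaces of $\Sigma_M$. Put

$$
K_\pm=X_\pm X_\pm^\top,\qquad K=K_++K_-=XX^\top,\qquad V=K^{-1/2}X,\qquad w_\pm=\frac{1\pm\rho}2.
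$$

The matrix $V$ has orthonormal rows. We call $X$, or the pair $(K_+,K_-)$, *regular* if

$$
\Big\|\frac{K_\pm}{w_\pm d}-I\Big\|\le C_0\sqrt{\frac nd}\qquad\text{and}\qquad\Big|\frac{\operatorname{tr}K}{nd}-1\Big|\le\frac{C_0}{\sqrt d}.\tag{4.1}
$$

For a large absolute constant $C_0$ and $1\ll n\ll d$, this holds with probability at least $1-e^{-n}$, by (T1) and (T2) in Appendix A.1.

### 4.1 Controlling the entropy of the sketch

A uniform matching has entropy about $\frac d2\log d$. We must therefore approximate the law of $y\in\mathbb R^m$ within $o(d\log d)$ in divergence. A constant error per coordinate would be too large.

We use Laguerre expansions, which are classical for multivariate gamma laws [18], and turn their norm into an integral over the unit disc. For $\alpha>1$, let $\gamma_\alpha$ be the gamma law with shape $\alpha$ and scale $2$. Let $\mu_\alpha$ be the rotation-invariant probability on the complex unit disc under which $b=|t|^2$ has density $(\alpha-1)(1-b)^{\alpha-2}$. Set

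$$
G_t(y)=(1-t)^{-\alpha}\exp\Big(-\frac{ty}{2(1-t)}\Big).
$$

**Lemma 1.** *Every compactly supported probability $\pi$ on $[0,\infty)^m$ satisfies*

$$
{\rm KL}(\pi\,\|\,\gamma_\alpha^{\otimes m})\le\log\int\Big|\int\prod_{j\le m}G_{t_j}(y_j)\,d\pi(y)\Big|^2d\mu_\alpha^{\otimes m}(t).
$$

Expanding the square produces two copies of the data, measured by the same vectors. The next lemma bounds the contribution of one measurement. For $\|Q\|<1$, write $\mathcal L(Q)=-\log\det(I-Q^\top Q)$.

**Lemma 2.** *Let $u,u'\in\mathbb R^n$ be jointly Gaussian, each standard, with $\mathbb E\,uu'^\top=Q$ and $\|Q\|<1$. Let $S$ be symmetric with spectrum in $[1-\eta,1]$, and put $\alpha=\operatorname{tr}S/2$. Define*

$$
\Psi(Q)=\int\Big|\mathbb E\,G_t(u^\top Su)\,\overline{G_t(u'^\top Su')}\Big|\,d\mu_\alpha(t).
$$

*There are absolute constants $c,C>0$ such that, if $\eta+1/n\le c$,*

$$
\log\Psi(Q)\le C\eta^2+\frac{1+C(\eta+1/n)}{n}\,\mathcal L(Q).
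$$

Let $\mathbb P$ be the law of $(M,A,y)$ in (2.1). Let $\mathbb Q$ be the law obtained by replacing $y$ with

$$
y_j=n\,a_j^\top\Sigma_Ma_j+\sqrt{2n}\,d\,\xi_j,\qquad \xi_j\overset{\rm i.i.d.}{\sim}\mathcal N(0,1),
$$

where the $\xi_j$ are independent of $(M,A)$. Above $n_1$, the sketch is close to this linear model.

**Proposition 2.** *Suppose that $d\log d\ll m=O(m_\star)$ and $(1+\varepsilon)n_1\le n\le d$. There is a law $\mathbb P'$, at total variation distance $o(1)$ from $\mathbb P$, such that*

$$
{\rm KL}(\mathbb P'\,\|\,\mathbb Q)\le C\Big(d+\frac{m^2}{d^2}\Big).
$$

In the linear model, recovery below $n_2$ is extremely unlikely.

**Proposition 3.** *Suppose that $m\gg d\log d$ and $n\le(1-\varepsilon)n_2$. For each $\delta\in(0,1)$ there is $c>0$ such that, for large $d$ and every decoder, the event*

$$
F=\Big\{{\rm ov}(\widehat M,M)\ge\delta,\ \max_j\|a_j\|_2^2\le2d\Big\}
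$$

*satisfies $\mathbb Q(F)\le e^{-cd\log d}$.*

These four statements are proved in Appendices A.2 to A.5.

*Proof of Theorem 1, part 2.* Here $n\le n_2\ll d$, so both propositions apply. Data processing for the indicator of $F$ gives

$$
\mathbb P'(F)\le\frac{{\rm KL}(\mathbb P'\|\mathbb Q)+\log2}{\log(1/\mathbb Q(F))}\le\frac{C(d+m^2/d^2)}{d\log d}\longrightarrow0.
$$

Hence $\mathbb P(F)\to0$. Since $\max_j\|a_j\|_2^2\le2d$ w.h.p. and $\delta$ is arbitrary, ${\rm Ov}(m,n)\to0$. ∎

### 4.2 A spectral decoder below the first threshold

Suppose now that $\log d\ll n\le(1-\varepsilon)n_1$. In particular $n=O(\sqrt{d\log d})$. Set

$$
\theta=\frac1{\sqrt{(1-\varepsilon)(1+\rho^2)}},\qquad \omega_*=\theta\,\frac{1+\rho^2}{1-\rho^2},\qquad\beta=\rho\,\omega_*.
$$

The assumption on $n$ says that $m\ge\theta^2nd/2$. After dropping measurements, we may assume that $m$ is even and equals $\theta^2nd/2+O(1)$. Define

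$$
\phi_j=\frac{y_j/d-n}{\sqrt{2n}},\qquad Y=\frac1{\sqrt{md}}\sum_{j\le m}\phi_j\,(a_ja_j^\top-I).
$$

Let $\Lambda_n(H)$ be the average of the $n$ largest eigenvalues of a symmetric matrix $H$. The decoder is

$$
\widehat M\in\arg\max_{M'}\ \Lambda_n(Y+\beta M').\tag{4.2}
$$

**Lemma 3.** *One can construct a GOE matrix $W$, independent of $X$, such that*

$$
\sup_{H=H^\top}\big|\Lambda_n(Y+H)-\Lambda_n(\theta V^\top V+W+H)\big|\longrightarrow0\quad\text{in probability.}
$$

**Proposition 4.** *Let $B_{M'}=\theta V^\top V+\beta M'$. For each $\delta\in(0,1)$ there is $c>0$ such that, w.h.p.,*

$$
\Lambda_n(B_M+W)\ge c+\max_{M':\ {\rm ov}(M,M')\le1-\delta}\Lambda_n(B_{M'}+W).
$$

*Intuition of the proof.* The row space of $X$ leans towards the positive eigenspace of $M$. Adding $\beta M$ therefore pushes $n$ eigenvalues out of the bulk, by the mechanism described for fixed rank in [19]. A wrong matching pushes them less. Averaging $n\gg\log d$ eigenvalues gives enough concentration to compare all matchings at once.

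The proofs are in Appendices A.6 and A.7. Together they show that (4.2) has overlap above $1-\delta$ w.h.p., for every $\delta>0$. This proves part 1 of Theorem 1.

## 5. Conclusion & perspectives

The information that a random rank-one sketch holds about a graph is not monotone in the sample size. For $d\log d\ll m\ll d^{3/2}\sqrt{\log d}$, two recovery regimes are separated by a range in which every decoder fails. A deterministic sketch of size $O(d\log d)$ removes this range.

Three questions remain open. The first is whether $n_1$ can be reached in polynomial time, especially for $2m/d<n<n_1$, where (4.2) relies on guessing the matching. The second is the exact boundary when $m$ is proportional to $m_\star$. The third is whether structured Hadamard sketches have the same gap.

## Appendix A. Proofs

### A.1 Standard tools

The first three facts can be found in, or follow directly from, [20]. All Gaussian vectors and matrices in them are standard and independent.

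**(T1)** For symmetric $H$, we have $|g^\top Hg-\operatorname{tr}H|\le C(\sqrt x\,\|H\|_{\rm F}+x\|H\|)$ with probability at least $1-2e^{-x}$.

**(T2)** For $g_j\in\mathbb R^p$ and fixed weights $c_j$, we have $\|\sum_jc_j(g_jg_j^\top-I)\|\le C(\sqrt p\,\|c\|_2+p\|c\|_\infty)$ with probability at least $1-e^{-2p}$. This is (T1) applied on a net of the sphere.

**(T3)** For $G\in\mathbb R^{N\times p}$, all unit vectors $v$ satisfy $|\|Gv\|_2-\sqrt N|\le\sqrt p+x$, with probability at least $1-2e^{-x^2/2}$.

**(T4)** Let $\zeta_1,\dots,\zeta_N$ be independent copies of a polynomial $\zeta$ of degree at most $4$ in Gaussian variables, with $\mathbb E\zeta^2\le v$ and $d\le N\le d^2$. For $1\le x=O(\sqrt{\log d})$,

$$
\mathbb P\Big(\Big|\frac1N\sum_j\zeta_j-\mathbb E\zeta\Big|\ge x\sqrt{v/N}\Big)\le2e^{-(1-o(1))x^2/2}+O(d^{-10}).
$$

Indeed, hypercontractivity [21] gives $\mathbb P(|\zeta|>\sqrt v\log^3d)\le\exp(-c\log^{3/2}d)$. Truncation at this level changes the mean by $o(\sqrt{v/N})$. Bernstein's inequality then gives the claim, because $x\log^3d/\sqrt N\to0$.

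### A.2 Proof of Lemma 1

Let $L_k(y)=L_k^{(\alpha-1)}(y/2)$ be the Laguerre polynomials [22]. They are orthogonal for $\gamma_\alpha$, with squared norms $h_k=(\alpha)_k/k!$, and $G_t=\sum_kL_kt^k$. A beta integral gives $\int|t|^{2k}d\mu_\alpha=1/h_k$.

Use the same notation for products over multi-indices, and put $c_k=\int L_k\,d\pi$. The inner integral in the lemma is the holomorphic function $\sum_kc_kt^k$. The outer integral thus equals $\sum_kc_k^2/h_k$.

Suppose this sum is finite. Then $g=\sum_kc_kL_k/h_k$ belongs to $L^2(\gamma_\alpha^{\otimes m})$, and the sum equals $\|g\|_{L^2}^2$. The measures $g\,\gamma_\alpha^{\otimes m}$ and $\pi$ have the same moments and a finite exponential moment, so they coincide. Jensen's inequality gives ${\rm KL}=\int\log g\,d\pi\le\log\|g\|_{L^2}^2$. ∎

### A.3 Proof of Lemma 2

Let $\sigma_i$ be the eigenvalues of $S$ and $q_i$ the singular values of $Q$, both in decreasing order. Put $b=|t|^2$ and $\tau=t/(1-t)$, so that $\operatorname{Re}\tau>-1/2$. The covariance of $(u,u')$ is at most $2I$, so the Gaussian integral converges. A block determinant computation shows that the integrand of $\Psi$ equals

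$$
|1-t|^{-2\alpha}\,|\det(I+\tau S)|^{-1}\,\big|\det(I-\bar HQ^\top HQ)\big|^{-1/2},\qquad H=\tau S(I+\tau S)^{-1}.
$$

The singular values of $H$ are $h_i=|\tau|/|\sigma_i^{-1}+\tau|$. They increase with $\sigma_i$, and hence $h_i\le|t|$.

By the Weyl and Horn inequalities [23], the moduli of the eigenvalues of $\bar HQ^\top HQ$ are log-majorized by $(h_i^2q_i^2)_i$. The function $x\mapsto-\log(1-e^x)$ is convex and increasing. Hence the last determinant has modulus at least $\prod_i(1-h_i^2q_i^2)$, and the integrand is at most

$$
|1-t|^{-2\alpha}\prod_iD_i^{-1/2},\qquad D_i=|1+\tau\sigma_i|^2(1-h_i^2q_i^2).\tag{A.1}
$$

**Case $\mathcal L(Q)\ge n/4$.** Set

$$
p=1+2\operatorname{Re}\tau=\frac{1-b}{|1-t|^2},\qquad z=\frac b{1-b},\qquad c_i=\sigma_i(1-q_i^2).
$$

The weighted AM–GM inequality gives

$$
D_i=(1-\sigma_i)+\sigma_i\,p(1+c_iz)\ge\big(p(1+c_iz)\big)^{\sigma_i}.
$$

So (A.1) is at most $(1-b)^{-\alpha}\prod_i(1+c_iz)^{-\sigma_i/2}$. Since $dz=(1-b)^{-2}db$, Hölder's inequality with weights $\sigma_i/(2\alpha)$ yields

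$$
\Psi(Q)\le(\alpha-1)\int_0^\infty\prod_i(1+c_iz)^{-\sigma_i/2}dz\le\prod_ic_i^{-\sigma_i/(2\alpha)}.
$$

Thus $\log\Psi(Q)\le-\log(1-\eta)+\mathcal L(Q)/((1-\eta)n)$. The first term is at most $8\eta\mathcal L(Q)/n$, which proves the claim in this case.

**Case $\mathcal L(Q)<n/4$.** Here $x=\|Q\|_{\rm F}^2<n/4$. We have $1-h_i^2q_i^2\ge1-bq_i^2\ge(1-b)^{q_i^2}$. With $e_i=1-\sigma_i\in[0,\eta]$, the expression (A.1) is therefore at most

$$
w(t)\,(1-b)^{-x/2},\qquad w(t)=\prod_i\frac{|1-t|^{e_i}}{|1-e_it|}.
$$

The linear term cancels in the expansion

$$
\log w(t)=\operatorname{Re}\sum_{k\ge2}\frac{t^k}k\sum_i(e_i^k-e_i).
$$

Consequently $|\log w(t)|\le\eta n\sum_{k\ge2}|t|^k/k\le-\eta n\log(1-b)$. Moreover, $\log w$ has mean zero on each circle $|t|^2=b$. By convexity, the mean of $w$ on that circle is at most $\frac12[(1-b)^{\eta n}+(1-b)^{-\eta n}]$. Integrating in $b$ gives

$$
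\Psi(Q)\le\frac12\sum_\pm\frac{\alpha-1}{\alpha-1-x/2\pm\eta n}\le(1+C\eta^2)\Big(1-\frac x{2\alpha-2}\Big)^{-1}.
$$

Now $2\alpha-2\ge n(1-\eta-2/n)$ and $x<n/4$. The logarithm of the last factor is thus at most $-(1+C(\eta+1/n))\log(1-x/n)$. Finally, $-\log(1-x/n)\le\mathcal L(Q)/n$ by convexity. ∎

### A.4 Proof of Proposition 2

Put $n_0=\lceil(1+\varepsilon)n_1\rceil$. We first show that, for $n_0\le n\le2n_0$ and conditionally on any regular pair $(K_+,K_-)$,

$$
h(y\mid A)\ge\frac m2\log(4\pi e\,nd^2)-C\Big(d+\frac{m^2}{d^2}\Big).\tag{A.2}
$$

**Step 1: two copies of the data.** Under this conditioning, $X_\pm=K_\pm^{1/2}V_\pm$. Here $V_+$ and $V_-$ are independent uniform orthonormal $n$-frames of the two eigenspaces, each of dimension $d/2$.

Let $\lambda=\|K\|$ and $S=K/\lambda$. Then $y_j/\lambda=(Va_j)^\top S(Va_j)$. The matrix $S$ satisfies the assumption of Lemma 2 with $\eta=O(\sqrt{n/d})$.

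Let $\pi_A$ be the law of $y/\lambda$ given $A$. It has compact support. Let $V'$ be a conditionally independent copy of $V$, and set $Q=VV'^\top$. Lemma 1, Jensen's inequality and the independence of the $a_j$ give

$$
\mathbb E_A\,{\rm KL}(\pi_A\,\|\,\gamma_\alpha^{\otimes m})\le\log\mathbb E\,\Psi(Q)^m.\tag{A.3}
$$

For fixed $t$, the exchange of expectations is justified by $\mathbb E|G_{t_j}(u^\top Su)|^2<\infty$. The integration in $t$ is covered by Tonelli's theorem.

**Step 2: separating the eigenspaces.** Set $Q_\pm=V_\pm V_\pm'^\top$ and $C_\pm=K^{-1/2}K_\pm^{1/2}$. Then

$$
Q=C_+Q_+C_+^\top+C_-Q_-C_-^\top,\qquad C_+C_+^\top+C_-C_-^\top=I,\qquad\|C_\pm\|^2=w_\pm+o(1).
$$

Consider the linear map that sends a $2n\times2n$ matrix $Z$ to $C_+Z_{++}C_+^\top+C_-Z_{--}C_-^\top$. It is a contraction for the operator norm. By Cauchy–Schwarz, its squared norm for the Frobenius norm is at most

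$$
c_\rho=w_+^2+w_-^2+o(1)=\frac{1+\rho^2}2+o(1).
$$

Riesz–Thorin interpolation for Schatten classes [24] bounds its Schatten $2k$-norm by $c_\rho^{1/(2k)}$. Hence $\operatorname{tr}(Q^\top Q)^k\le c_\rho\sum_\pm\operatorname{tr}(Q_\pm^\top Q_\pm)^k$ for all $k\ge1$. Dividing by $k$ and summing gives

$$
\mathcal L(Q)\le c_\rho\big(\mathcal L(Q_+)+\mathcal L(Q_-)\big).
$$

By Lemma 2, the right side of (A.3) is at most

$$
Cm\eta^2+\sum_\pm\log\mathbb E\det(I-Q_\pm^\top Q_\pm)^{-p},\qquad p=(1+o(1))\frac{c_\rho m}n\le\frac{(1+o(1))\,d}{4(1+\varepsilon)}.
$$

Each determinant follows Wilks' distribution [25]. It is a product of independent ${\rm Beta}(\nu_i,n/2)$ variables for $i\le n$, with $\nu_i=(d/2-n-i+1)/2\sim d/4$. Thus $\nu_i-p\ge cd$. This is where the assumption $n\ge(1+\varepsilon)n_1$ is used.

With $\psi$ the digamma function, each factor has negative moment

$$
\frac{\Gamma(\nu_i-p)\,\Gamma(\nu_i+n/2)}{\Gamma(\nu_i)\,\Gamma(\nu_i+n/2-p)}\le\exp\Big(\frac n2\big[\psi(\nu_i+n/2)-\psi(\nu_i-p)\big]\Big)\le C^n.
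$$

So (A.3) is $O(mn/d+n^2)=O(m^2/d^2)$.

**Step 3: from divergence to entropy.** Let $p_\alpha$ be the density of $\gamma_\alpha$ and put $\bar\sigma=2\alpha/n$. After averaging over $A$, each $y_j/\lambda$ has the law of $u^\top Su$ with $u$ standard Gaussian. This variable has mean $2\alpha$. Polar coordinates, Jensen's inequality and $\psi(x)\le\log x-1/(2x)$ give

$$
\mathbb E\log(u^\top Su)\le\mathbb E\log\chi^2_n+\log\bar\sigma\le\log(2\alpha)-\frac1n.
$$

We use Stirling's lower bound for $\Gamma(\alpha)$, and then $\bar\sigma\ge1+\log\bar\sigma$. This yields

$$
-\mathbb E\log p_\alpha(u^\top Su)\ge\frac12\log(4\pi n\bar\sigma)+\frac{\bar\sigma}2-\frac1n\ge\frac12\log(4\pi e\,n\bar\sigma^2)-\frac1n.
$$

Now

$$
h(y\mid A)=m\log\lambda-m\,\mathbb E\log p_\alpha(u^\top Su)-\mathbb E_A{\rm KL}(\pi_A\|\gamma_\alpha^{\otimes m}),
$$

and $\lambda\bar\sigma=\operatorname{tr}K/n\ge d(1-C_0/\sqrt d)$. Since $m/n\le d$ and $m/\sqrt d\le d+m^2/d^2$, we obtain (A.2).

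**Step 4: all $n$ between $n_0$ and $d$.** Split the samples into blocks of sizes $n^{(l)}\in[n_0,2n_0]$. Then $y=\sum_ly^{(l)}$. Let $\mathcal E$ be the event that every block is regular. Its complement has probability at most $de^{-n_0}=O(d^{-3})$, and this probability does not depend on $M$. Let $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$. The law of $(M,A)$ is unchanged.

Given $M$, $A$ and the matrices $K_\pm$ of all blocks, the vectors $y^{(l)}$ are independent. We use the entropy power inequality in the following form [26]: for independent $Z_l$ and probability weights $p_l$,

$$
h\Big(\sum_l\sqrt{p_l}\,Z_l\Big)\ge\sum_lp_l\,h(Z_l).
$$

Apply it with $p_l=n^{(l)}/n$ and $Z_l=y^{(l)}/\sqrt{p_l}$. Removing the conditioning on the matrices $K_\pm$ can only increase entropy. Hence the lower bound (A.2) holds for $h(y\mid M,A)$ under $\mathbb P'$.

Under $\mathbb P$ and given $(M,A)$, the variable $y_j$ is $a_j^\top\Sigma_Ma_j$ times a $\chi_n^2$ variable. Therefore

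$$
\mathbb E_{\mathbb P'}(y_j-n\,a_j^\top\Sigma_Ma_j)^2\le\frac{2n(d^2+2\operatorname{tr}\Sigma_M^2)}{\mathbb P(\mathcal E)}=2nd^2\big(1+O(1/d)\big).
$$

It follows that

$$
{\rm KL}(\mathbb P'\|\mathbb Q)\le-h(y\mid M,A)+\frac m2\log(4\pi e\,nd^2)+O(m/d)\le C\Big(d+\frac{m^2}{d^2}\Big).\qquad∎
$$

### A.5 Proof of Proposition 3

We apply a strong converse in the manner of Arimoto [27] to each part of the matching. Let $\ell=\lceil\delta d/2\rceil$ and $\mathcal G=\{\max_j\|a_j\|_2^2\le2d\}$. On $F$, some set $U$ of $2\ell$ vertices is a union of edges common to $M$ and $\widehat M$. There are at most $2^d$ choices of $U$.

Fix $U$. Condition on $U$ being a union of edges of $M$, and on the edges outside $U$. The restriction $M_U$ is then uniform among $(2\ell-1)!!\ge\ell!$ matchings. Subtracting known terms and rescaling, the observations become

$$
z_j=\kappa\,a_j^\top M_Ua_j+\xi_j,\qquad\kappa^2=\frac{n\rho^2}{2d^2}=o(1/d).
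$$

Let $L$ be the likelihood ratio with respect to the model $z_j=\xi_j$, in which $M_U$ is independent of the observations. Write $\mathbb E_0$ for expectation in that model.

Consider $\zeta=a^\top M_Ua\cdot\mathbf 1\{\|a\|_2^2\le2d\}$. It satisfies $\mathbb E\zeta^2\le4\ell$ and $|\zeta|\le2d$. By (T1), it is sub-Gaussian with variance proxy $O(d)$. Hence $\mathbb Ee^{x\zeta^2}\le\exp((1+o(1))4\ell x)$ for $0\le x=o(1/d)$, and so

$$
\mathbb E_0[L^{1+\varepsilon}\mathbf 1_{\mathcal G}]\le\big(\mathbb Ee^{\varepsilon(1+\varepsilon)\kappa^2\zeta^2/2}\big)^m\le\exp\Big((1+o(1))\,\varepsilon(1+\varepsilon)\,\frac n{n_2}\,\ell\log d\Big).
$$

In the reference model, the decoder finds $M_U$ with probability at most $1/\ell!$. By Hölder's inequality, the conditional $\mathbb Q$-probability that $\mathcal G$ holds and the decoder finds $M_U$ is at most

$$
\mathbb E_0[L^{1+\varepsilon}\mathbf 1_{\mathcal G}]^{\frac1{1+\varepsilon}}(\ell!)^{-\frac\varepsilon{1+\varepsilon}}\le\exp\Big(\varepsilon\ell\log d\,\Big[1-\varepsilon-\frac1{1+\varepsilon}+o(1)\Big]\Big).
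$$

The bracket tends to $-\varepsilon^2/(1+\varepsilon)$. The factor $2^d$ from the union bound is negligible on this scale. ∎

### A.6 Proof of Lemma 3

We have $\Lambda_n(H)=\frac1n\max_U\operatorname{tr}(UHU^\top)$, where $U$ ranges over $n\times d$ matrices with orthonormal rows. Therefore

$$
|\Lambda_n(H+E)-\Lambda_n(H)|\le\min\big(\|E\|,\ \|E\|_{\rm F}/\sqrt n,\ \|E\|_*/n\big).\tag{A.4}
$$

Condition on a regular $X$ and put $S=K/d$. In an orthonormal basis that starts with the rows of $V$, write $a_j=(u_j,b_j)\in\mathbb R^n\times\mathbb R^{d-n}$. We compare

$$
\phi_j=\frac{u_j^\top Su_j-n}{\sqrt{2n}}\qquad\text{with}\qquad\phi_j'=\frac{\|u_j\|_2^2-n}{\sqrt{2n}}.
$$

Both have bounded moments of each fixed order, and (4.1) gives $\|\phi_j-\phi_j'\|_{L^4}=O(\sqrt{n/d})$. Since $n\gg\log d$, (T1) shows that all these weights are $O(\sqrt{\log d})=o(\sqrt{m/d})$ w.h.p.

**Step 1: separating the signal.** Let $\tilde u_j$ have the direction of $u_j$ and a fresh $\chi_n$-distributed length. The vectors $\tilde a_j=(\tilde u_j,b_j)$ are standard Gaussian and independent of the weights $\phi'$. Put

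$$
\tilde Y=\frac1{\sqrt{md}}\sum_j\phi_j'(\tilde a_j\tilde a_j^\top-I),\qquad D=Y-\tilde Y.
$$

Each block of $D$ is a sum of independent terms.

- The block $D_{11}$ has mean $\sqrt{2m/(nd)}\,S=\theta I+o(1)$, and $\mathbb E\|D_{11}-\mathbb ED_{11}\|_{\rm F}^2=O(n^2/d)=o(n)$.
- The block $D_{12}$ is centered, and $\mathbb E\|D_{12}\|_{\rm F}^2\le\mathbb E\|\phi_1u_1-\phi_1'\tilde u_1\|_2^2=O(n^2/d+1)=o(n)$.
- The block $D_{22}=(md)^{-1/2}\sum_j(\phi_j-\phi_j')(b_jb_j^\top-I)$ has operator norm $o(1)$ in probability, by (T2).

By (A.4), we may replace $Y$ with $\theta V^\top V+\tilde Y$.

**Step 2: replacing the noise.** Relabel the indices so that the $\phi_j'$ are sorted. Put $j'=m+1-j$ and $\psi_j=(\phi_j'-\phi_{j'}')/2$.

By the central limit theorem and the bound on fourth moments, the empirical law of the $\phi_j'$ tends to $\mathcal N(0,1)$ in quadratic Wasserstein distance, in probability. This limit is symmetric. Hence $\|\phi'-\psi\|_2^2=o(m)$ and $\|\psi\|_2^2=(1+o(1))m$. By (T2), replacing $\phi'$ with $\psi$ changes $\tilde Y$ by $o(1)$ in operator norm.

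For $j\le m/2$, let $g_j=(\tilde a_j+\tilde a_{j'})/\sqrt2$ and $g_j'=(\tilde a_j-\tilde a_{j'})/\sqrt2$. These are independent standard Gaussian vectors. Since $\psi_{j'}=-\psi_j$,

$$
\sum_{j\le m}\psi_j(\tilde a_j\tilde a_j^\top-I)=\sum_{j\le m/2}\psi_j(g_jg_j'^\top+g_j'g_j^\top)=R^{1/2}G+G^\top R^{1/2}.
$$

Here $R=\sum_{j\le m/2}\psi_j^2g_jg_j^\top$ and $G=R^{-1/2}\sum_{j\le m/2}\psi_jg_jg_j'^\top$. Conditionally on $\psi$ and the $g_j$, the matrix $G$ is standard Gaussian. By (T2), $\|R-\frac m2I\|=o(m)$. Thus $\tilde Y=(G+G^\top)/\sqrt{2d}+o(1)$ in operator norm, in probability.

Take $W=(G+G^\top)/\sqrt{2d}$. If $X$ is not regular, draw $W$ independently. ∎

### A.7 Proof of Proposition 4

**A comparison inequality.** For a fixed symmetric $B$ and $\omega>\lambda_{\max}(B)$, we claim that

$$
\mathbb P\Big(\Lambda_n(B+W)\ge\omega+\frac1d\operatorname{tr}(\omega I-B)^{-1}+x\Big)\le e^{-ndx^2/4}.\tag{A.5}
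$$

The increments of $U\mapsto\operatorname{tr}(UWU^\top)$ have variance $\frac2d\|U^\top U-U'^\top U'\|_{\rm F}^2\le\frac4d\|U-U'\|_{\rm F}^2$. Let $G$ be a standard Gaussian $n\times d$ matrix. The Sudakov–Fernique inequality [20] and completion of the square give

$$
n\,\mathbb E\Lambda_n(B+W)\le\mathbb E\max_U\Big[\operatorname{tr}(UBU^\top)+\frac2{\sqrt d}\langle G,U\rangle\Big]\le n\omega+\frac1d\,\mathbb E\operatorname{tr}\big(G(\omega I-B)^{-1}G^\top\big).
$$

Gaussian concentration then gives (A.5). The same proof applies to a principal block of $W$, and to $\Lambda_1$.

**Uniform control of the data.** Fix $M'$ and a symmetric $n\times n$ matrix $Z$ with $\|Z\|\le1$. Then $\operatorname{tr}(ZXM'X^\top)$ is a quadratic form in $nd$ standard Gaussian variables. Its matrix has operator norm at most $2$, and its mean is $\rho d\,{\rm ov}(M,M')\operatorname{tr}Z$.

Apply (T1) with $x=d\log d+2n^2=o(nd)$. Take a union bound over at most $d^{d/2}$ matchings, and over a $\frac12$-net of the matrices $Z$ of size at most $5^{n^2}$. Since $\|V-X/\sqrt d\|=o(1)$ for regular $X$, we obtain w.h.p.

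$$
\max_{M'}\big\|VM'V^\top-\rho\,{\rm ov}(M,M')\,I\big\|_*=o(n).\tag{A.6}
$$

For the true matching, $XMX^\top=K_+-K_-$, so (4.1) gives $\|VMV^\top-\rho I\|=o(1)$. We condition on such an $X$.

**Eigenvalues of $B_{M'}$.** Let $\omega>\beta$. By congruence, the number of eigenvalues of $B_{M'}$ above $\omega$ equals the number of eigenvalues above $1$ of

$$
\theta V(\omega I-\beta M')^{-1}V^\top=\theta\,\frac{\omega I+\beta VM'V^\top}{\omega^2-\beta^2}.\tag{A.7}
$$

Define

$$
f(\omega,t)=\theta\,\frac{\omega+\beta\rho t}{\omega^2-\beta^2},\qquad g_0(\omega)=\frac\omega{\omega^2-\beta^2},\qquad z(\omega)=\omega+g_0(\omega).
$$

For $t\in[0,1]$, the function $f$ decreases strictly in $\omega$ and increases strictly in $t$. The function $z$ is convex. Our choice of parameters gives

$$
f(\omega_*,1)=1,\qquad z'(\omega_*)=1-\frac1{\theta^2(1+\rho^2)}=\varepsilon>0.
$$

We can therefore fix $\beta<\omega_0<\omega_1<\omega_2<\omega_*$ such that $f(\omega_0,1-\delta)<1$ and $z$ increases strictly on $[\omega_0,\infty)$.

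**Wrong matchings.** Suppose that ${\rm ov}(M,M')\le1-\delta$. By (A.6) and (A.7), only $o(n)$ eigenvalues of $B_{M'}$ exceed $\omega_0$, uniformly in $M'$. Lower these eigenvalues to $\omega_0$ and call the resulting matrix $\tilde B$. By (A.4), this changes $\Lambda_n(B_{M'}+W)$ by $o(1)$.

The matrix $\tilde B-\beta M'$ has rank $O(n)$, so $\frac1d\operatorname{tr}(\omega_1I-\tilde B)^{-1}=g_0(\omega_1)+o(1)$. Since $nd\gg d\log d$, a union bound in (A.5) gives, w.h.p.,

$$
\max_{{\rm ov}(M,M')\le1-\delta}\Lambda_n(B_{M'}+W)\le z(\omega_1)+o(1).
$$

**The true matching.** By (A.7), the $n$ largest eigenvalues of $B_M$ are at least $\omega_*-o(1)$. By interlacing, the others lie in $[-\beta,\beta]$, and their empirical law tends to the uniform law on $\{-\beta,\beta\}$. The Stieltjes transform of that law is $g_0$. In an eigenbasis of $B_M$, write

$$
B_M+W=\begin{pmatrix}B_1+W_{11}&G/\sqrt d\\ G^\top/\sqrt d&H\end{pmatrix},
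$$

where $G$ is standard Gaussian and independent of $H$, and $\|W_{11}\|=o(1)$ w.h.p.

By (A.5), $\lambda_{\max}(H)\le z(\omega_1)+o(1)$ w.h.p. Pastur's theorem [28] states that the empirical spectral law of $H$ converges in probability to a law whose Stieltjes transform satisfies $g(z)=g_0(z-g(z))$. Thus $g(z(\omega))=g_0(\omega)$ for large $\omega$. By analyticity, this holds for all $\omega>\omega_1$.

Put $z_2=z(\omega_2)$. Conditionally on $H$, (T2) gives $\frac1dG(z_2I-H)^{-1}G^\top=g_0(\omega_2)I+o(1)$. The Schur complement of the lower block in $B_M+W-z_2I$ is therefore

$$
B_1+W_{11}-z_2I+\frac1dG(z_2I-H)^{-1}G^\top\succeq(\omega_*-\omega_2-o(1))\,I\succ0.
$$

So $n$ eigenvalues of $B_M+W$ exceed $z(\omega_2)$, which is strictly larger than $z(\omega_1)$. ∎

### A.8 Proof of Theorem 1, part 3

Put $v_0=2d^2/n_2=2\rho^2m/\log d$, so that $v_0\gg d$. We have $n\ge n_2\ge c\sqrt{d\log d}$. The following bounds hold w.h.p.:

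$$
\max_{u,v}|\widehat\Sigma_{uv}-\Sigma_{uv}|\le C\sqrt{\frac{\log d}n},\qquad|\operatorname{tr}\widehat\Sigma-d|\le\sqrt d,\qquad2\|\widehat\Sigma\|_{\rm F}^2\le\frac{(1+o(1))\,v_0}{1+\varepsilon}.
$$

The first two follow from (T1). For the third, write $\|\widehat\Sigma\|_{\rm F}^2=n^{-2}\sum_{i,l}\langle x_i,x_l\rangle^2$. The terms with $i=l$ contribute $(1+o(1))d^2/n$ in probability. The other terms have total mean at most $2d=o(v_0)$.

Condition on such a dataset. For $u\ne v$, define

$$
T_{uv}=\frac1{2m}\sum_j\zeta_j\,a_{ju}a_{jv},\qquad\zeta_j=\frac{y_j}n-d=a_j^\top\widehat\Sigma a_j-d.
$$

Then $\mathbb ET_{uv}=\widehat\Sigma_{uv}$ and $\mathbb E\zeta_j^2\le(1+o(1))v_0/(1+\varepsilon)$.

The terms of $\zeta_j$ that involve $a_{ju}$ or $a_{jv}$ have a sum of $L^4$ norm $O(1+\sqrt{d\log d/n})=o(\sqrt{v_0})$. The rest of $\zeta_j$ is independent of these two coordinates. Hence $\mathbb E(\zeta_ja_{ju}a_{jv})^2\le(1+o(1))v_0/(1+\varepsilon)$. For each fixed $x>0$, (T4) gives

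$$
\mathbb P\big(|T_{uv}-\Sigma_{uv}|\ge x\big)\le d^{-(1+\varepsilon)x^2/\rho^2+o(1)}+O(d^{-10}).
$$

Keep the pairs with $T_{uv}\ge\rho/\sqrt{1+\varepsilon/2}$. In expectation, $o(d)$ true edges are missed and $o(d)$ false edges are kept. Each false edge touches at most two true edges. Return the isolated edges of the resulting graph, completed arbitrarily to a perfect matching. The expected overlap tends to $1$. ∎

### A.9 Proof of Proposition 1

It suffices to compute a matrix $\tilde\Sigma$ whose entries are within a small constant $\eta$ of those of $\Sigma$. We use the argument of CLIME [29].

The columns of $\Theta$ have $\ell_1$ norm at most $L=b\sqrt{\Delta+1}$. The linear constraints $\|w\|_1\le L$ and $\|\tilde\Sigma w-e_i\|_\infty\le L\eta$ are satisfied by $w=\Theta e_i$. Every solution obeys

$$
\|w-\Theta e_i\|_\infty\le L\|\Sigma w-e_i\|_\infty\le2L^2\eta.
$$

Edges have $|\Theta_{uv}|\ge\rho a$. Thresholding at $\rho a/2$ thus recovers them when $\eta<\rho a/(4L^2)$.

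In both ranges $n\ge C\log d$, so $\widehat\Sigma$ is entrywise within $\eta/2$ of $\Sigma$ w.h.p.

In the first range, we use [4, Theorem 1]. When $m\ge Cnd$, trace minimization recovers every positive semidefinite matrix of rank at most $n$ from its Gaussian rank-one projections, w.h.p. We may therefore take $\tilde\Sigma=\widehat\Sigma$.

In the second range, assume that $m$ is even and set

$$
\tilde\Sigma=\frac1{mn}\sum_{j\le m/2}(y_{2j}-y_{2j-1})(a_{2j}a_{2j}^\top-I).
$$

Given $X$, its mean is $\widehat\Sigma$. Each entry is an average of independent polynomials of degree $4$, with $L^2$ norm $O(\|\widehat\Sigma\|_{\rm F})$. By (T3), $\|\widehat\Sigma\|_{\rm F}^2\le\|\widehat\Sigma\|\operatorname{tr}\widehat\Sigma=O(d+d^2/n)$ w.h.p. By (T4), all entries of $\tilde\Sigma-\widehat\Sigma$ are then $O(\sqrt{(d+d^2/n)\log d/m})$. This is at most $\eta/2$ when $C$ is large. ∎

### A.10 Proof of Theorem 2

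Fix a vertex $i$ with neighborhood $S_i$. Gaussian regression gives

$$
Xe_i=Xw^*+\sigma\xi,
$$

where $w^*$ has support $S_i$, $\sigma^2=1/\Theta_{ii}$, and $\xi\sim\mathcal N(0,I_n)$ is independent of the other columns of $X$.

Let $\Pi$ be the orthogonal projector onto the span of the columns of $X$ indexed by $J$. Then $N^{(i)}=X^\top\Pi X$. The projector has rank $r-1$ or $r$, and it is independent of $\xi$.

Put $q=C_1\Delta\log d$, with $C_1$ a large absolute constant. Choose $C$ so that $q/r\le\rho^2/1000$. We claim that, with probability at least $1-d^{-2}$, the following bounds hold for all $2\Delta$-sparse $v$ with $v_i=0$:

$$
\frac r2\le\|\Pi\xi\|_2^2\le2r,\qquad|\langle\xi,\Pi Xv\rangle|\le\sqrt q\,\|\Pi Xv\|_2,\qquad\|\Pi Xv\|_2^2\ge\frac r8\,v^\top\Sigma v.\tag{A.8}
$$

The first two are chi-square bounds, conditional on the other columns. The second uses a union bound over at most $d^{2\Delta}$ supports.

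For the third, fix a support. Write $v=v'+v''$, where $v'$ is the $\Sigma$-orthogonal projection of $v$ onto the vectors supported on $J$. Since $n\ge4r$, (T3) gives $\|Xv'\|_2^2\ge\frac r4v'^\top\Sigma v'$, simultaneously for all $v'$.

As $v$ varies on the fixed support, the vectors $Xv'$ span a subspace of dimension at most $2\Delta$ in the range of $\Pi$. Let $\Pi'$ be its projector. The vectors $Xv''$ are independent of the columns indexed by $J$, and hence of $\Pi$ and $\Pi'$. By (T3), except with probability $d^{-2\Delta-4}$, all $v$ on this support satisfy

$$
\|\Pi'Xv''\|_2^2\le q\,v''^\top\Sigma v'',\qquad\|(\Pi-\Pi')Xv''\|_2^2\ge\frac r2\,v''^\top\Sigma v''.
$$

It follows that

$$
\|\Pi Xv\|_2^2=\|Xv'+\Pi'Xv''\|_2^2+\|(\Pi-\Pi')Xv''\|_2^2\ge\frac12\|Xv'\|_2^2+\Big(\frac r2-q\Big)v''^\top\Sigma v''\ge\frac r8\,v^\top\Sigma v.
$$

A union bound over supports proves (A.8).

Assume (A.8) and put $R_0=\sigma^2\|\Pi\xi\|_2^2$. Then $R_i(S_i)\le R_0$. For $w$ supported on an admissible set $S$, let $v=w^*-w$. We have

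$$
\|\Pi X(e_i-w)\|_2^2\ge R_0+\frac12\|\Pi Xv\|_2^2-2\sigma^2q\ge R_0\Big(1-\frac{\rho^2}{128}+\frac{v^\top\Sigma v}{32\sigma^2}\Big).
$$

In particular $\min_SR_i(S)\ge(1-\rho^2/128)R_0$, so the decoder retains $S_i$.

Now suppose that $S$ omits a neighbor $j$. The variance $\sigma^2+v^\top\Sigma v$ of the prediction error is at least the variance of variable $i$ given all variables other than $i$ and $j$. The latter equals

$$
\frac{\sigma^2}{1-\Theta_{ij}^2/(\Theta_{ii}\Theta_{jj})}\ge\sigma^2(1+\rho^2).
$$

Hence $v^\top\Sigma v\ge\rho^2\sigma^2$, and $R_i(S)>(1+\rho^2/64)R_0$. Such a set is not retained.

The intersection of the retained sets is therefore $S_i$. A union bound over $i$ completes the proof. ∎
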